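\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\partial}
\allowdisplaybreaks

\begin{document}

\title{\bf Boundary observability for small entropy solutions of genuinely nonlinear nonautonomous wave equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A boundary observability inequality that remains valid after shocks have formed is proved for 1-D nonautonomous quasilinear wave equations which are smooth and genuinely nonlinear. It applies to entropy solutions of small Lipschitz norm whose gradient has bounded variation for positive times, and the constant does not depend on this variation. Both ends are observed, or only one if the other carries a Dirichlet condition and the speed does not depend on $u_t$. The inequality loses one derivative, and an example shows that this loss is optimal.
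\end{abstract}

{\bf MR Subject Classification:}\quad 35L70, 35L65, 93B07

\section{Introduction}

We consider on $R=(0,T)\times(0,L)$ the equation
\begin{equation}\label{eq}
u_{tt}-c^2(t,x,u,u_x,u_t)u_{xx}=f(t,x,u,u_x,u_t),
\end{equation}
where $c>0$ and $f$ are $C^\infty$ and $f(t,x,0,0,0)\equiv0$. Since the coefficients may depend on $t$, nothing is lost by starting at time $0$. We write $U=(v,w)=(u_x,u_t)$ and assume \emph{genuine nonlinearity}:
\begin{equation}\label{gnl}
c_v\pm c\,c_w\neq0\quad\text{at }(t,x,0,0,0),\qquad (t,x)\in\overline R .
\end{equation}
At each end one of four boundary conditions is imposed, with constant $\alpha_0,\beta_0,\alpha_L,\beta_L$:
\begin{align}
x=0:&\quad u=h,\quad u_x=h,\quad u_x-\alpha_0u=h\quad\text{or}\quad u_x-\beta_0u_t=h,\label{bc0}\\
x=L:&\quad u=\bar h,\quad u_x=\bar h,\quad u_x+\alpha_Lu=\bar h\quad\text{or}\quad u_x+\beta_Lu_t=\bar h.\label{bcL}
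\end{align}

To give a meaning to shocks, we fix any conservation form
\begin{equation}\label{cf}
\pa_tP-\pa_x\sigma=F
\end{equation}
of \eqref{eq}. Here $P,\sigma,F$ are smooth functions of $(t,x,u,v,w)$ for small $(u,v,w)$, with
\[
P_w>0,\quad P_v=\sigma_w,\quad \sigma_v=c^2P_w,\quad P=\sigma=0\ \text{ at }U=0,\quad F(t,x,0,0,0)=0 .
\]
Such a form is obtained by solving this linear hyperbolic system for $(P,\sigma)$ with data $(w,0)$ on $v=0$. If $c$ does not depend on $u_t$, the result is the usual form
\begin{equation}\label{usual}
P=u_t,\qquad \sigma=\int_0^{u_x}c^2(t,x,u,v)\,dv .
\end{equation}
An \emph{entropy solution} is a weak solution $u\in W^{1,\infty}(R)$ of \eqref{cf} such that $U\in BV((t_1,T)\times(0,L))$ for every $t_1>0$ and Lax's shock inequalities hold at almost every jump point. Boundary values are understood as $BV$ traces. The initial data are $\varphi=u(0,\cdot)$ and the weak limit $\psi$ of $P$ as $t\to0$. In the case \eqref{usual}, $\psi$ is the initial velocity.

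The \emph{observability} problem is to estimate $(\varphi,\psi)$ by the boundary functions and by values observed at the ends. The linear theory goes back to Russell \cite{Ru} and Lions \cite{Lions}. For small classical solutions, Li \cite{Li06,Li08} solved the problem for autonomous quasilinear wave equations and first order systems, and Li, Rao and Wang \cite{LRW} treated nonlocal boundary conditions. Guo and Wang \cite{GW} obtained the nonautonomous result. They showed that data which are small in $C^2\times C^1$ are determined by, and bounded by, observations at both ends if
\begin{equation}\label{old}
\int_0^T\inf_{0\le x\le L}c(t,x,0,0,0)\,dt>L,
\end{equation}
and, under a reflection condition, by observations at one end if the integral exceeds $2L$. All these proofs solve the equation sideways and then backwards, so they stop at the first shock.

For entropy solutions, attention has centred on controllability; see \cite{BC,Gl} and the recent preprint \cite{Geo}. Li and Yu \cite{LY1,LY2} carried the sideways construction over to small $BV$ solutions, assuming that the fields which have to be reversed are linearly degenerate. We know of no observability inequality for entropy solutions of a genuinely nonlinear system.

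In this paper we prove that, if $T$ exceeds the time which the characteristics of $u=0$ need to cross $[0,L]$, then every entropy solution that is small in $W^{1,\infty}(R)$ satisfies
\begin{equation}\label{main}
\|\varphi\|_{L^2}+\|\psi\|_{(H^1)'}+\operatorname*{ess\,sup}_{0<t<T}\,t\,\|(u_x,u_t)(t)\|_{L^2}\le C\delta,
\end{equation}
where
\begin{equation}\label{delta}
\delta=\sum_{x=0,L}\big(\|u(\cdot,x)\|_{H^1(0,T)}+\|u_x(\cdot,x)\|_{L^2(0,T)}\big).
\end{equation}
Second derivatives and total variation enter neither the smallness condition nor the constant, and the condition on $T$ is weaker than \eqref{old}. On the other hand, we need smooth coefficients and \eqref{gnl}, which \cite{GW} does not. A one-side version is proved for \eqref{usual} with a Dirichlet condition at the unobserved end.

The main difficulty is that shocks may dissipate almost all the energy before it reaches the boundary, so we need an \emph{upper} bound on the dissipation. For Burgers' equation on the line, Oleinik's inequality $r_y\le1/t$ implies that $t^2\int r^2dy$ is nondecreasing (compare \cite{BeCr}). We show that each Riemann invariant of \eqref{cf} has this property up to an error, and that the errors can be summed over all time scales.

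Several tools are borrowed. The comparison with Burgers' equation is the idea of weakly nonlinear geometric optics \cite{DM}. The entropies of Section 3 are those of Perthame and Tzavaras \cite{PT}. Lemma \ref{L1}(iii) and Lemma \ref{L2} are nonautonomous versions of the kinetic formulation of Ancona, Marconi and Talamini \cite{AMT} and of Talamini's dispersive estimate \cite{Ta}. The functional $\mathcal D$ in Lemma \ref{L4} combines Kruzhkov's doubling of variables with an interaction identity of the type used in \cite{GP}. Projections onto convex sets were used for scalar conservation laws by Serre \cite{Se}.

Section 2 shows by examples what can be expected in the presence of shocks. Section 3 contains the local estimates. The main results, Theorems \ref{T1} and \ref{T2}, are proved in Section 4, and Section 5 collects some remarks.

We put $c^0(t,x)=c(t,x,0,0,0)$, call the curves $dx/dt=\pm c^0$ \emph{rays}, and write $\Gamma=\{x=0\}\cup\{x=L\}$. As in \cite{GW}, $l=2$ for the first condition in \eqref{bc0} and $l=1$ for the others, and $\bar l$ is defined likewise from \eqref{bcL}. Constants $C$ do not depend on the solution, and $\|\cdot\|$ is the $L^2$ norm in the space variable.

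\section{Features of observability in the presence of shocks}

Consider
\begin{equation}\label{gas}
u_{tt}=\sigma(u_x)_x,\qquad \sigma(v)=\tfrac13\big(1-(1+v)^{-3}\big),\qquad c=(1+v)^{-2}.
\end{equation}

1) \emph{Different data may give the same observations.} Let $a>0$ be small. The left state $U=(0,a)$ and the right state $(0,-a)$ can be joined through a middle state $(v_1,0)$, $v_1>0$, by two approaching admissible shocks, if $v_1\sigma(v_1)=a^2$. They can also be joined through $(v_2,0)$ by two approaching centred compression waves, if $\int_0^{v_2}c\,dv=a$. In both cases let the waves focus at $(t_1,L/2)$ with $t_1$ small, let $u(t_1,\cdot)=0$, and continue by the solution of the Riemann problem. The two solutions have different initial data and the same traces on $\Gamma$. Thus unique determination, which is part of the theorems of \cite{GW}, does not extend to entropy solutions (but see Remark \ref{R2}).

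2) \emph{One derivative must be lost.} In terms of the position $X=x+u$ and the density $\varrho=(1+v)^{-1}$, \eqref{gas} is isentropic gas dynamics with pressure $\varrho^3/3$. Away from shocks, both $w+\varrho=1+s$ and $w-\varrho=-1+r$ solve Burgers' equation in $(t,X)$. Fix a small $a>0$, let $\lambda\to0$, and put $\tau=t+\lambda/a$ and $z=X-t-L/2$. We construct a solution for $0\le t\le T+L$ with one shock $z=\zeta(t)$. Set
\[
s=\frac{z+\lambda}{\tau}\ \ (-\lambda<z<\zeta),\qquad s=\frac{z-\lambda}{\tau}\ \ (\zeta<z<\lambda),\qquad s=0\ \ (|z|>\lambda),
\]
and $r=0$ to the left of the shock. Since $s$ drops by $2\lambda/\tau$, the shock is admissible. The Rankine--Hugoniot conditions determine its speed and the right value $r^+$, and they give
\[
\zeta'=\zeta/\tau+O(\lambda^2/\tau^2),\qquad r^+=O(\lambda^3/\tau^3),\qquad (r^+)'=O(\lambda^3/\tau^4).
\]
The solution with $\zeta(T+L)=0$ satisfies $|\zeta|\le C\lambda^2/\tau\le\lambda/2$. To the right of the shock, let $r=r^+(t')$ on the line
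\[
X=L/2+t'+\zeta(t')+(1-r^+(t'))(t'-t),\qquad 0\le t\le t'.
\]
These lines do not cross, because $\pa X/\pa t'=2+O(a)$. We obtain an entropy solution of size $O(a)$, and we normalize it by $u=0$ to the left of the wave.

The solution vanishes near $x=0$. On $x=L$ we have $r=O(\lambda^3)$, while $s=O(\lambda)$ vanishes outside a time interval of length $O(\lambda)$, after which $u=0$. Hence $\delta\le C\lambda^{3/2}$. On the other hand, for each $t\in[0,\lambda]$ we have $u_x\le-a/C$ on an interval of length $\lambda/C$. Therefore, for $0<\alpha<1$,
\[
\|\varphi\|_{H^\alpha}\ge\lambda^{3/2-\alpha}/C,\qquad \operatorname*{ess\,sup}_t\,t^\alpha\|U(t)\|\ge\lambda^{1/2+\alpha}/C,
\]
with $C$ depending on $a$ and $\alpha$. So \eqref{main} becomes false if $\|\varphi\|_{L^2}$ is replaced by $\|\varphi\|_{H^\alpha}$ with $\alpha>0$, or if the weight $t$ is replaced by $t^\alpha$ with $\alpha<1$.

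\section{Entropy solutions to 1-D nonautonomous quasilinear wave equations}

Let $u$ be a small entropy solution. With $(t,x,u)$ frozen, $v_t=w_x$ and \eqref{cf} form a genuinely nonlinear $2\times2$ system with speeds $\mp c$. Let $r$ and $s$ be Riemann invariants transported with speeds $-c$ and $c$ respectively, smooth in all variables and vanishing at $U=0$. We state everything for $r$. The reflection $x\mapsto L-x$ gives a \emph{mirror} statement for $s$.

Extend $c^0$ smoothly to $t\in\mathbb R$, positive and constant for large $|t|$. Let $y(t,x)$ be the time at which the leftward ray through $(t,x)$ reaches $x=0$. Then $y_t=c^0y_x$, $y_x\ge1/C$, and $\nabla y$ is Lipschitz. A \emph{chart} is a pair of coordinates $(\tau,y)$ with $\tau=t-\vartheta(y)$ and $|\vartheta'|\le C$. By \eqref{gnl}, we can multiply $r$ by a nonvanishing Lipschitz function of $(t,x)$ so that
\begin{equation}\label{norm}
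-y_x\,\pa_rc=1\quad\text{at }(u,U)=0 .
\end{equation}
Put
\[
A=C_*(|u|+|U|+\delta),
\]
with $C_*$ so large that $|r|,|s|\le A$. We assume $A\le\eps$, where $\eps$ is small.

Let $\mu$ be $|[U]|^3$ times length measure on the jump set. We use three standard facts about weak admissible shocks \cite[Chapter 8]{Da}. The invariant of the other family jumps by $O(|[U]|^3)$. The production $[q]-\dot x[\eta]$ of a smooth entropy pair is $O(|[U]|^3)$. This production is at most $-|[U]|^3/C$ if $\eta$ is uniformly convex in the conserved variables.

For $|\xi|\le\eps$, let $(\Theta,\Xi)(\xi;r,s)$ solve the linear Goursat problem
\[
\Xi_r=-c\,\Theta_r,\quad \Xi_s=c\,\Theta_s,\qquad \Theta=1\text{ on }s=0,\qquad \Xi=-c\,\Theta\text{ on }r=\xi
\]
(see \cite{PT,AMT}). The solution is smooth in all variables and parameters. The derivative $\pa_r(\Xi+c(\xi,s)\Theta)$ is $O(r-\xi)$, so
\begin{equation}\label{V}
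V:=\Xi/\Theta=-c(\xi,s)+O((r-\xi)^2),\qquad \pa_\xi V\ge1/C .
\end{equation}
For each function $\theta(\xi)$, $(\eta_\theta,q_\theta)=\int_0^r\theta\,(\Theta,\Xi)\,d\xi$ is an entropy pair. In a chart we write $y_x(\Theta\,dx-\Xi\,dt)=a\,dy-b\,d\tau$, that is,
\[
b=y_x(\Xi+c^0\Theta),\qquad a=\Theta-\vartheta'b .
\]
Finally, let $\kappa_\pm=(\pm cP_w-P_v)(t,x,0,0,0)$ and $p_\pm=P+\kappa_\pm v$. Then $p_\pm=P_w(t,x,0,0,0)(w\pm c^0v)+O(A^2)$, and
\begin{equation}\label{p}
\pa_tp_\pm\mp\pa_x\big(c^0p_\pm+O(A^2)\big)=F_\pm:=F+v\,\pa_t\kappa_\pm-w\,\pa_x\kappa_\pm .
\end{equation}

\begin{lem}[Kinetic inequality]\label{L1}
In every chart the following hold.

{\rm(i)} There are functions $n,j$ with $|n|+|j|+|\pa_\tau n+\pa_yj|\le CA$ such that
\[
|a-1|\le C(A+|\xi|),\qquad |a_\xi|\le C,\qquad |b-\xi-j|\le C(A^2+\xi^2).
\]

{\rm(ii)} For each $\xi$, $|\pa_\tau a+\pa_yb|\le C(\mu+1)$ as measures.

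{\rm(iii)} Let $\theta(\tau,y,\xi)$ be Lipschitz and compactly supported in $(\tau,y)\in\Omega\subset R$, with $|\theta|\le M$ and $\theta_\xi\ge-M$. Put $\theta^\#=\sup_{|\xi|\le|r|}|\theta|$. Then
\begin{equation}\label{kin}
-\iint\!\int_0^r(a\theta_\tau+b\theta_y)\,d\xi\,d\tau\,dy\le CM\mu(\Omega)+C\iint A\,\theta^\# .
\end{equation}
If the support is allowed to reach $\Gamma$, the term $C\int_\Gamma|r|\theta^\#dt$ has to be added.
\end{lem}

\begin{proof}
By \eqref{norm} and \eqref{V}, $b=\xi+\alpha_1p_-+\alpha_2u+O(A^2+\xi^2)$ with Lipschitz $\alpha_i(t,x)$. By \eqref{p}, the form $p_-dx-(c^0p_-+O(A^2))dt$ has differential $O(A)$. Its $d\tau$ coefficient in the chart is $-2c^0p_-+O(A^2)$. Multiply it by $\alpha_1/(2c^0)$, subtract $\alpha_2u\,d\tau$, and call the result $n\,dy-j\,d\tau$. This proves (i).

For (ii) and (iii) we may take $\theta$ smooth. Apply Vol'pert's chain rule \cite[Theorem 3.96]{AFP} to $y_x(\Theta,\Xi)$ and $y_x(\eta_\theta,q_\theta)$. The equations eliminate the diffuse derivatives of $U$. The source and the derivatives of the Lipschitz parameters leave terms $O(1)$ and $O(A\theta^\#)$ respectively. This gives (ii).

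For (iii) it remains to show that $\mathcal P(\theta):=[q_\theta]-\dot x[\eta_\theta]\le CM|[U]|^3$ at a shock with left and right states $U^-,U^+$. With $g(\xi)=(\Xi-\dot x\Theta)(\xi;U^-)$ we have
\[
\mathcal P(\theta)=\int_0^{r^+}\theta\,[\Xi-\dot x\Theta]\,d\xi-\int_{r^+}^{r^-}\theta g\,d\xi .
\]
The first integral is $O(M|[U]|^3)$, and so is the second at a rightward shock. At a leftward shock $r^->r^+$, and by \eqref{V} there is $\xi_0\in[r^+,r^-]$ with $(\xi-\xi_0)g\ge0$ on this interval. The function $\theta_1=\theta-\theta(\xi_0)+M(\xi-\xi_0)$ satisfies $\theta_1g\ge0$ there, so $\mathcal P(\theta_1)\le CM|[U]|^3$. The difference $\theta-\theta_1$ is affine and generates a smooth pair, whose production is $O(M|[U]|^3)$.
\end{proof}

Let $B(Z,\rho)$ be the part in $0\le x\le L$ of the square with centre $Z\in\overline R$ and small half-side $\rho$.

\begin{lem}[Energy and dispersion]\label{L2}
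For almost all $0<t'<t<T$,
\begin{equation}\label{en}
\|U(t)\|\le C(\|U(t')\|+\delta).
\end{equation}
Let $B=B(Z,\rho)$, suppose $2B=B(Z,2\rho)\subset\{0<t<T\}$, and put $\mathcal E=\rho^{-1}\iint_{2B}A^2+\int_{2B\cap\Gamma}A^2dt$. Then, in every chart,
\begin{equation}\label{disp}
\mu(B)+\operatorname*{ess\,sup}_\tau\int 1_B\,r^2dy\le C\mathcal E,\qquad \iint_BA^4\le C\rho^{1/2}\mathcal E^{3/2}.
\end{equation}
\end{lem}

\begin{proof}
Let $(\eta_i,q_i)$ be the pair generated by $\theta=\xi^i$, $i=0,1$. The sum $\eta$ of $\eta_1$ and its mirror is uniformly convex and comparable to $|U|^2$. Hence $\pa_t\eta+\pa_xq+\mu/C\le CA^2$. Gronwall's inequality and $\|u\|\le C(\delta+\|v\|)$ give \eqref{en}. A cutoff gives
\[
\mu(\tfrac32B)+\operatorname*{ess\,sup}_t\int1_{\frac32B}|U|^2dx\le C\mathcal E .
\]

Multiply $(\eta_i,q_i)$ by a cutoff equal to $1$ on $B$ and supported in $\frac32B$, and extend by zero outside the strip. Since $\mathcal E\le C\rho$, the mass of the divergence of this field and $\operatorname{ess\,sup}_t\|\eta_i\|_{L^1}$ are at most $C(\rho\mathcal E)^{1/2}$ for $i=0$, and at most $C\mathcal E$ for $i=1$. The latter bound controls the flux of $(\eta_1,q_1)$ through the level lines of $\tau$, which proves the first inequality in \eqref{disp}.

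Differentiating $\iint_{x<x'}\eta_0(t,x)\eta_1(t,x')\,dx\,dx'$ in $t$ and integrating, we get
\[
\iint(\eta_0q_1-\eta_1q_0)\le C\rho^{1/2}\mathcal E^{3/2}.
\]
Apart from the square of the cutoff, the integrand is
\[
\frac12\int_0^r\!\!\int_0^r\Theta(\xi)\Theta(\xi')(\xi-\xi')(V(\xi)-V(\xi'))\,d\xi\,d\xi'\ge r^4/C .
\]
The mirror statement bounds $s$. Finally, Sobolev's inequality gives $\iint_B(u^4+\delta^4)\le C\mathcal E^2$.
\end{proof}

The energy itself has no usable lower bound on its time derivative, so we replace it by a regularized energy. On the circle $\mathbb R/4\mathbb Z$, let $\Pi$ be the $L^2$ projection onto the closed convex set $\{\zeta:|\zeta'|\le K\}$, and put
\[
\mathcal N(p)=\tfrac12\|p\|^2-\tfrac12\|p-\Pi p\|^2,\qquad G(p)=\|p\|^2-\|\Pi p\|^2 .
\]
As for any closed convex set containing $0$, $\Pi$ is $1$-Lipschitz, $\mathcal N\ge0$ is $C^1$ with gradient $\Pi$, and $\|p-\Pi p\|^2\le G(p)$.

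\begin{lem}\label{L3}
Let $\zeta=\Pi p$. Then $\int\zeta'p^2\ge-KG(p)$. If moreover $p'\le\kappa$ as a distribution, with $0<\kappa<K$, then
\begin{equation}\label{G}
KG(p)\le\kappa(2+\kappa/K)\|p\|^2 .
\end{equation}
\end{lem}

\begin{proof}
The function $p-\zeta$ has mean zero, so $p-\zeta=\pi'$, where we choose $\pi$ with median $0$. The variational inequality says that $\int\pi\zeta'\le\int\pi\zeta_1'$ whenever $|\zeta_1'|\le K$. By the choice of the median, there is such a periodic $\zeta_1$ with $\zeta_1'=-K\operatorname{sgn}\pi$ on $\{\pi\ne0\}$. Hence $\zeta'=-K\operatorname{sgn}\pi$ there.

Now $p^2-\zeta^2=\pi'^2+2\zeta\pi'$ vanishes almost everywhere on $\{\pi=0\}$, and
\[
\int_{\pm\pi>0}(p^2-\zeta^2)=\int_{\pm\pi>0}(\pi'^2+2K|\pi|)\ge0 .
\]
Since $\int\zeta'\zeta^2=0$, the first assertion follows.

Let $p'\le\kappa$. On a component of $\{\pi<0\}$, $\pi$ would be concave and vanish at the ends, which is impossible. So $\pi\ge0$ and $\pi''\le K_1:=K+\kappa$. Minimizing $\pi(y)+\pi'(y)z+K_1z^2/2\ge0$ in $z$ gives $\pi'^2\le2K_1\pi$, and therefore $\pi\le\frac{K_1}2\operatorname{dist}(y,\{\pi=0\})^2$. On a component $I$ of $\{\pi>0\}$ we thus have
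\[
\int_I\pi\le K_1|I|^3/24,\qquad \int_I\zeta^2\ge K^2|I|^3/12 .
\]
Almost everywhere on $\{\pi=0\}$ we have $\zeta=p$ and so $\zeta'\le\kappa$. Then $\int\zeta'\zeta^2=0$ yields $K_1\int_{\pi>0}\zeta^2\le\kappa\|\zeta\|^2$. It follows that $\int\pi\le\kappa\|p\|^2/(2K^2)$. Together with $G(p)\le2(K_1+K)\int\pi$, this is \eqref{G}.
\end{proof}

The next lemma concerns approximate solutions of Burgers' equation. The functions in it need not come from \eqref{cf}.

\begin{lem}\label{L4}
Let $Q=(0,\ell)\times(-2,2)$ with $1\le\ell\le C$, and let $0<m^{1/6}\le\beta$, with $\beta$ and $\eps$ small. Suppose that $|r|\le A\le\eps$, that $r=0$ for $|y|>1$, and that the bounded functions $a,b$ satisfy
\[
|a-1|\le C(A+|\xi|),\quad |a_\xi|\le C,\quad |b-\xi|\le C(A^2+\xi^2+e(\tau)),\quad |\pa_\tau a+\pa_yb|\le C(\mu+\beta).
\]
Suppose that \eqref{kin} holds for $\Omega=Q$ with $\beta A$ in place of $A$, and that
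\[
\operatorname*{ess\,sup}_\tau\|r\|^2+\iint A^2+\beta\mu(Q)\le Cm^2,\qquad \iint A^4\le Cm^3,\qquad \int e\,d\tau\le C\beta m .
\]
Then there is a function $N(\tau)$ with $0\le N\le C\|r(\tau)\|^2$ such that
\begin{equation}\label{mono}
\int_{1/4}^\ell\big|N-\tfrac12\|r\|^2\big|\,d\tau\le C\beta^{1/32}m^2,\qquad
\tau_1^2N(\tau_1)\le\tau_2^2N(\tau_2)+C\beta^{1/32}m^2
\end{equation}
for almost all $1/4<\tau_1<\tau_2<\ell$.
\end{lem}

\begin{proof}
Put $\omega=\beta^{1/4}$, $\gamma_0=\omega m$ and $\gamma_1=m^{1/3}$. Note that $\iint A^3\le Cm^{5/2}$.

\emph{Step 1. An interaction estimate.} In Steps 1 and 2, a prime denotes evaluation at $(y',\xi')=(y+z,\xi+\gamma)$. Let $f^+=a1_{\xi<r}$ and $f^-=a1_{\xi>r}$, and define
\[
W(\tau,z,\gamma)=\frac1\gamma\Big(\tau-\frac z\gamma\Big)_+1_{z>0}\,1_{\gamma_0<\gamma<\gamma_1},\qquad
\mathcal D(\tau)=\int Wf^-(f^+)'\,dy\,d\xi\,dy'd\xi' .
\]
We claim that $\mathcal D\le C\omega^3m^2$ almost everywhere. Clearly $\mathcal D(0+)=0$.

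To differentiate $\mathcal D$, we test the equation of $f^+$ with $\theta^+(y',\xi')=\int Wf^-dy\,d\xi$, and that of $f^-$ with $\theta^-(y,\xi)=\int W(f^+)'dy'd\xi'$. We have
\[
f^\pm=\pm a(1_{\xi<r}-1_{\xi<0})+a1_{\pm\xi<0}.
\]
So this means applying \eqref{kin} to $\pm\theta^\pm$, and the bound on $\pa_\tau a+\pa_yb$ for $\pm\xi<0$. The functions $\theta^\pm$ are Lipschitz in $y$ and $\xi$. We mollify $f^\pm$ in $\tau$ and pass to the limit afterwards. The integrand of $\mathcal D$ vanishes unless $r<\xi<\xi'<r'$ and $z<\ell\gamma_1$. Hence cutoffs in $y,y'$ equal to $1$ on $[-\frac32,\frac32]$ contribute nothing, and neither does the jump of $W$ at $z=0$. Three kinds of terms remain.

The terms containing $\mu$ are at most $C\gamma_1\mu(Q)\le C\beta m^2$. Indeed $\iint W\,dz\,d\gamma\le C\gamma_1$ and $\mp\pa_\xi f^\pm\ge-C$, so \eqref{kin} applies with $M=C\gamma_1$.

For the terms containing $\beta$ we use
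\[
(\theta^+)^\#(y')\le C\int\frac{d\gamma}\gamma\int_0^{\ell\gamma}1_{\{|r(y')|+|r(y'-z)|>\gamma\}}\,dz .
\]
With the maximal function $\mathcal M$ in $y$, this gives
\[
\int A(\theta^+)^\#dy'\le C\iint1_{\{|r|>\gamma/2\}}\mathcal MA\,dy\,d\gamma\le C\|r\|\|A\| .
\]
Also $\iint_{\xi'<0}\theta^+\le C\iint(|r|-\gamma)_+dy\,d\gamma\le C\|r\|^2$. The same holds for $\theta^-$, so these terms total at most $C\beta m^2$.

The transport term is the integral of $W_\tau aa'+W_z(ab'-a'b)$ over $r<\xi<\xi'<r'$. For $z>0$ we have $W_\tau=-\gamma W_z$ and $|W_z|\le\gamma^{-2}1_{z<\ell\gamma}$. On the region of integration,
\[
|ab'-a'b-\gamma aa'|\le C(A^2+A'^2+e).
\]
For given $\gamma$, $\xi$ runs over a length $(r'-r-\gamma)_+\le\min\{A+A',(r'-r)^2/\gamma\}$. The total is therefore at most
\[
C\log\frac{\gamma_1}{\gamma_0}\iint A^3+\frac C{\gamma_0}\int e\,\|r\|^2d\tau\le C\frac\beta\omega m^2 ,
\]
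and the claim follows.

\emph{Step 2. An approximate Oleinik inequality.} For $\tau\ge1/4$ let
\[
D(\tau)=\iint_{z>0}(r'-r-z/\tau)_+\,dz\,dy .
\]
The range $z<\tau\gamma_0$ contributes at most $C\gamma_0\|r\|\le C\omega m^2$. The range $z>\tau\gamma_1/3$ contributes at most $C\int_{|r|>\gamma_1/6}r^2\le C\gamma_1^{-2}\int A^4$. In the remaining range, replacing $z/\tau$ by $(1+2\omega)z/\tau$ costs at most $C\omega\|r\|^2$. The resulting integral is at most $C\omega^{-2}\mathcal D$, as one sees by keeping only $1+\omega<\gamma\tau/z<1+2\omega$ in $\mathcal D$. Thus $\int_{1/4}^\ell D\le C\omega m^2$.

\emph{Step 3. Rearrangement.} Let $S=y-\tau r$, let $S^*$ be its nondecreasing rearrangement on $(-2,2)$, and let $r^*=(y-S^*)/\tau$. Then $r^*$ vanishes near $\pm2$, and $\pa_yr^*\le1/\tau$ on the circle. The integral $\iint|S(y_1)-S(y_2)|$ is unchanged by rearrangement, which gives
\[
\tau D=\iint_{y_1<y_2}(S(y_1)-S(y_2))_+=\int y(S^*-S)\,dy .
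\]
Consequently $\|r\|^2-\|r^*\|^2=2D/\tau$, and the nonnegative function $\int_{-2}^y(r^*-r)$ has integral $D$. Integrating by parts, we get $\int\Pi r^*\,(r^*-r)\le KD$. Hence
\[
\|r-r^*\|^2=\frac{2D}\tau+2\int r^*(r^*-r)\le CKD+2G(r^*)^{1/2}\|r-r^*\| .
\]
By \eqref{G}, $\|r-r^*\|^2\le C(KD+m^2/K)$ for all $K>4$. Taking $K=\omega^{-1/2}$, we obtain
\begin{equation}\label{close}
\int_{1/4}^\ell\|r-r^*\|\,d\tau\le C\omega^{1/4}m .
\end{equation}

\emph{Step 4. Monotonicity.} Now take $K=\omega^{-1/8}$. Let $\tilde r=\int_0^ra\,d\xi=r+O(A^2)$ and $\tilde q=\int_0^rb\,d\xi=\tilde r^2/2+O(A^3+e|r|)$, and put $N=\mathcal N(\tilde r)$ and $\zeta=\Pi\tilde r$. Since $|\zeta_y|\le K$ and $\|\zeta\|\le Cm$, we have $\|\zeta\|_\infty\le CKm^{2/3}$.

For $\theta$ independent of $\xi$, \eqref{kin} bounds $\pa_\tau\tilde r+\pa_y\tilde q$ from both sides. Mollify in $\tau$, apply the chain rule for $\mathcal N$ and pass to the limit. With the first part of Lemma \ref{L3} this gives
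\[
\big[\tau^2N\big]_{\tau_1}^{\tau_2}\ge\int_{\tau_1}^{\tau_2}\Big(2\tau\mathcal N(\tilde r)-\frac{\tau^2}2KG(\tilde r)\Big)d\tau-CK\beta m^2 .
\]
By \eqref{close}, replacing $\tilde r$ by $r^*$ costs at most $CK\omega^{1/4}m^2$. By \eqref{G} with $\kappa=1/\tau$,
\[
\mathcal N(r^*)=\tfrac12\|r^*\|^2+O(m^2/K),\qquad \tfrac12\tau^2KG(r^*)\le\tau\|r^*\|^2+Cm^2/K .
\]
The leading terms cancel, and both parts of \eqref{mono} follow.
\end{proof}

We return to the entropy solution, and fix $\nu$ by $16\nu=1/192$. Mean values over an interval $I$ are written $\langle\cdot\rangle_I$.

\begin{lem}[Almost monotonicity]\label{L5}
Let $0<\kappa\le1$ and $1\le\ell\le\ell_0$. In a chart, let $Q=\{0<\tau<\ell\rho,\ |y-y_0|<4\rho\}\subset R$. Suppose that its $\kappa\rho$-neighbourhood $Q^*$ in $0\le x\le L$ lies in $0<t<T$. Put
\[
m^2=\frac1{\rho^2}\iint_{Q^*}A^2+\frac1\rho\int_{Q^*\cap\Gamma}A^2dt,\qquad
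H(\tau)=\tau^2\int(1-|y|)_+\,r^2(\rho\tau,y_0+\rho y)\,dy ,
\]
and $\mathcal R=\kappa^{-2}(m+\rho)^{16\nu}m^2$. Then, with constants depending on $\ell_0$:

{\rm(a)} $\langle H\rangle_{I_1}\le\langle H\rangle_{I_2}+C\mathcal R$, if $I_1,I_2\subset(1/4,\ell)$ have length at least $1/2$ and $I_1$ lies to the left of $I_2$;

{\rm(b)} $\int_{1/4}^\ell H\,d\tau\le C\langle H\rangle_{(\ell-d,\ell)}+C\mathcal R$ for $0<d\le1/2$.
\end{lem}

\begin{proof}
Let $m_1=\kappa^{-1/2}m$ and $\beta=(m_1+\rho)^{1/6}$, so that $\beta^{1/32}m_1^2\le\mathcal R$. Since $\int H\le Cm^2$, we may assume that $m>0$ and that $\beta$ is small. Cover $Q$ with bounded overlap by squares of size $\kappa\rho/C$, apply Lemma \ref{L2}, and rescale $Q$ to $(0,\ell)\times(-4,4)$. The measure $\mu$ is divided by $\rho$, and the absolutely continuous sources in Lemma \ref{L1} gain a factor $\rho\le\beta$. We obtain
\[
\operatorname*{ess\,sup}_\tau\|r\|^2+\iint A^2+\mu(Q)\le Cm_1^2,\qquad \iint A^4\le Cm_1^3 .
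\]

Next we remove $j$ from the velocity. Let $e_1=\int_0^y(\pa_\tau n+\pa_yj)\,dy$, so that $|e_1|\le e(\tau):=C\rho\|A(\tau)\|$. There is a Lipschitz function $J$ of mean zero with $J_y=n$ and $J_\tau=e_1-j$. It satisfies $|J|+|\nabla J|\le C\eps$ and, by Poincar\'e's inequality, $\int\sup_y|J|\,d\tau\le Cm_1$. In the coordinates $(\tau,\hat y)=(\tau,y+J)$ the coefficients $a,b$ become
\[
\frac a{1+n},\qquad b-\frac{a(j-e_1)}{1+n}=\xi+O(A^2+\xi^2+e).
\]
Using $\hat y$ instead of $y$ in the definition of $H$ changes it by at most $Cm_1^{5/2}$ in $L^1(0,\ell)$, and by at most $C(\eps+\sup_y|J|)\|r\|^2$ pointwise.

For almost every $y_1\in(0,1)$, a limit of cutoffs shows that $r1_{|\hat y|<y_1}$ satisfies \eqref{kin}, with the mass of $\mu$ increased by $C\sum_\pm\int(A^2+eA)(\tau,\pm y_1)\,d\tau$. This increase is at most $m_1^2/\beta$, except on a set of $y_1$ of measure $C\beta$. For the other $y_1$, Lemma \ref{L4} gives (a) and (b) with $1_{|\hat y|<y_1}$ in place of the hat function. We integrate in $y_1$. The exceptional values contribute at most $C\beta m_1^2$ to the left sides.

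It remains to return from $\hat y$ to $y$. The $L^1$ bound does this in (a) and on the left of (b). For the right of (b), note that $\sup_y|J|$ is Lipschitz in $\tau$, so that $\sup|J|\le Cm_1^{1/2}$. Thus the quantity formed with $\hat y$ is at most $2H+Cm_1^{5/2}$ at almost every time.
\end{proof}

\begin{lem}[Propagation along a ray]\label{L6}
Let $Z\neq Z'$ lie on a leftward ray, with $|Z-Z'|\le\ell_0\rho$. Suppose that the $\rho$-neighbourhood $S$ of the arc $ZZ'$ in $0\le x\le L$ lies in $0<t<T$. If $Z$ is earlier than $Z'$ and is at distance at least $\rho$ from $x=L$, then
\begin{equation}\label{ray}
\iint_{B(Z,\rho/C)}r^2\le C\iint_{B(Z',\rho)}A^2+C\rho\int_{S\cap\Gamma}A^2dt+C\iint_S(A+\rho)^{2\nu}A^2 .
\end{equation}
If $Z$ is later than $Z'$, the same holds with $(\eps+\rho)^{2\nu}$ in place of $(A+\rho)^{2\nu}$. In both cases the first term on the right can be omitted if $Z'\in\Gamma$.
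\end{lem}

\begin{proof}
Let $\rho'$ be a small fixed multiple of $\rho$. In the first case take $\tau=t-y+\text{const}$, with $\tau(Z)=\rho'$. Then $x=0$ is a level line $\tau=\tau_\Gamma$. Apply Lemma \ref{L5}(b), at scale $\rho'$ and with $\kappa=1$, to the box around the ray which ends at $\tau=\min\{\tau(Z')+\rho',\tau_\Gamma\}$. Take $d=1/2$, or let $d\to0$ if $Z'\in\Gamma$. Jensen's inequality turns $\mathcal R$ into the last two terms of \eqref{ray}.

In the second case use \eqref{kin} with $\tau=t$ and $\theta=\xi\chi_1(t)\chi_2(y)$. Here $\chi_2\ge0$ is a cutoff around the ray, of width $\rho'/C$. The function $\chi_1\ge0$ increases only for $\rho'<t(Z')-t<2\rho'$, and it decreases at a rate comparable to $1/\rho$ near $Z$. We may take $M=C\eps$, and $\int_0^r\xi b\,d\xi=O(A^3)$. With \eqref{disp}, this gives the assertion. If $Z'\in\Gamma$, the region where $\chi_1'\chi_2>0$ lies outside the strip.
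\end{proof}

\section{Boundary observability for entropy solutions}

We observe the same quantities as \cite{GW}. At $x=0$ the observed value is $k=u_x$ for the Dirichlet condition and $k=u$ for the other three. In each case
\begin{equation}\label{obs}
\|u(\cdot,0)\|_{H^1}+\|u_x(\cdot,0)\|_{L^2}\quad\text{is equivalent to}\quad\|k\|_{H^{2-l}}+\|h\|_{H^{l-1}},
\end{equation}
all norms being taken on $(0,T)$. The value $\bar k$ at $x=L$ is chosen in the same way. Let $T_+$ be the time at which the rightward ray from $(0,0)$ reaches $x=L$, and $T_-$ the time at which the leftward ray from $(0,L)$ reaches $x=0$.

\begin{thm}[Two-sides observation]\label{T1}
Suppose that $c>0$ and $f$ are smooth, that $f(t,x,0,0,0)\equiv0$, that \eqref{gnl} holds, and that
\begin{equation}\label{time}
T>\max\{T_+,T_-\}.
\end{equation}
Then there are $\eps_0,C>0$ such that every entropy solution of \eqref{cf}, \eqref{bc0}, \eqref{bcL} with $\|u\|_{W^{1,\infty}(R)}\le\eps_0$ satisfies
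\begin{multline}\label{I1}
\|\varphi\|_{L^2(0,L)}+\|\psi\|_{H^1(0,L)'}+\operatorname*{ess\,sup}_{0<t<T}\,t\,\|(u_x,u_t)(t)\|_{L^2(0,L)}\\
\le C\big(\|(k,\bar k)\|_{H^{2-l}\times H^{2-\bar l}}+\|(h,\bar h)\|_{H^{l-1}\times H^{\bar l-1}}\big).
\end{multline}
\end{thm}

\begin{proof}
By \eqref{obs} it suffices to prove \eqref{main}. Steps 1 and 2 follow the route of \cite{Li06,GW}, sideways and then backwards, with Lemma \ref{L6} in place of well-posedness. The other steps deal with the limit $t\to0$.

\emph{Step 1. Sideways.} Let $\bar y(t,x)$ be the time at which the rightward ray through $(t,x)$ left $x=0$, so that $\bar y\le t\le y$. For $0<T'\le T$ and a small fixed $\kappa_0>0$, put
\[
\phi=\min\{\bar y,\ T'-y,\ L-x\}-\kappa_0x,\qquad M(d)=\iint_{\phi>d}|U|^2\quad(d\ge0).
\]
Along rays of both families, and along horizontal lines, $\phi$ decreases in $x$ at rate at least $\kappa_0$. In particular, integration from $x=0$ gives $\iint_{\phi>d}A^2\le C(M(d)+\delta^2)$.

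Let $d_1\ge0$ and $0<d\le d_0$, and let $\rho$ be a small fixed multiple of $d$. From a point $Z$ with $d_1+d<\phi(Z)\le d_1+2d$, follow each of the two rays towards smaller $x$, until $\phi=d_1+3d$ or $x=0$. Apply Lemma \ref{L6} and its mirror, and sum over a net of points $Z$ with spacing $\rho/C$. The overlaps are bounded, so
\begin{equation}\label{rec}
M(d_1+d)\le C_1M(d_1+2d)+C_1(\eps+d_0)^{2\nu}M(d_1+d/2)+C_2\delta^2 .
\end{equation}
Choose $i$ with $2^i\ge4C_1$, and then $\eps$ and $d_0$ with $2^iC_1(\eps+d_0)^{2\nu}\le1/4$. Multiply \eqref{rec} by $d^i$. The finite quantity $\sup_{d\le2d_0}d^iM(d_1+d)$ can then be absorbed, and we get
\begin{equation}\label{step}
M(d_1+d_0/2)\le C\big(M(d_1+d_0)+C_2\delta^2\big),
\end{equation}
uniformly for all small $d_0$. By iteration, $M(d)\le C(d)\delta^2$ for every $d>0$.

Let $(t^*,x^*)$ be the point where the rays from $(0,0)$ and $(0,L)$ cross. There $\bar y=0$ and $y=T_-<T$. Take $\widetilde T$ slightly larger than $t^*$, $T'=T$, and $\kappa_0$ small. Then $\phi>0$ on $\{t=\widetilde T,\ x\le x^*\}$. Next, for small $t'$ take $T'=2t'$, $d_0=t'$ and $d_1=0$. Then $M(d_0)=0$, and \eqref{step} gives $\iint_{B((t',0),t'/C)}A^2\le C\delta^2$ uniformly in $t'$. We sum over a geometric sequence of $t'$ and add the mirror estimates. For some $\kappa_1>0$ we obtain
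\begin{equation}\label{known}
\iint_{\widetilde T-\kappa_1<t<\widetilde T}A^2+\iint_{\mathcal C}tA^2\le C\delta^2,\qquad
\mathcal C=\{t<\widetilde T,\ \min(x,L-x)<\kappa_1t\}.
\end{equation}

\emph{Step 2. Backwards.} Now let $M(d)=\iint_{d<t<\widetilde T}|U|^2$, and let $d_1\ge t_1>0$. From points outside the two sets in \eqref{known}, follow both rays forwards to $t=d_1+3d$. If $d_0$ is small depending on $t_1$, they stay away from $\Gamma$ and below $\widetilde T$. So \eqref{rec} holds again, with $C_2$ depending on $t_1$ and $C_1$ independent of it. Hence, with one $\eps$ for all $d>0$,
\begin{equation}\label{crude}
\iint_{d<t<\widetilde T}A^2\le C(d)\delta^2 .
\end{equation}

\emph{Step 3. Summation over time scales.} Define the finite quantities
\[
X=\delta^2+\sup_{d>0}\,d\iint_{d<t<\widetilde T}A^2,\qquad Y=\iint_{t<\widetilde T}tA^{2+\nu}.
\]
Use the chart in which $\tau$ is the time elapsed since the leftward ray entered $R$, through $t=0$ or through $x=L$. Thus $\tau\le t$. Extend $r$ by zero outside $\widetilde R=R\cap\{t<\widetilde T\}$. Let $\rho$ run over the numbers $2^{-i}\rho_0$, $i\ge0$, with $\rho_0$ small. With $H$ as in Lemma \ref{L5}, put
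\[
E_\rho(y_0)=\langle H\rangle_{(1,2)},\qquad
\bar E_\rho(y_0)=\tfrac14E_\rho(y_0-\rho)+\tfrac12E_\rho(y_0)+\tfrac14E_\rho(y_0+\rho).
\]
A hat function is a combination of three hat functions of half the width, and this gives $\langle H\rangle_{(1/2,1)}=\frac14\bar E_{\rho/2}(y_0)$. We claim that $e_\rho=(\frac14\bar E_{\rho/2}-E_\rho)_+$ satisfies
\begin{equation}\label{err}
\sum_\rho\rho^2\int e_\rho\,dy_0\le C(\delta^2+\rho_0^{2\nu}X+\eps^\nu Y).
\end{equation}
Let $\widehat Q=\{0<\tau<3\rho,\ |y-y_0|<5\rho\}$. If $e_\rho(y_0)\ne0$, then $\widehat Q$ lies in $\widetilde R$, or meets $x=0$, or meets $t=\widetilde T$.

Suppose $\widehat Q\subset\widetilde R$. Let $\hat m^2=\rho^{-2}\iint_{\widehat Q}(\tau/\rho)^3A^2$ and $\omega=(\hat m+\rho)^{2\nu}\le1/4$. Apply Lemma \ref{L5}(a) with $\tau-\omega\rho$ in place of $\tau$, $\ell=2-\omega$ and $\kappa=\omega/C$. Then $m^2\le C\omega^{-3}\hat m^2$, and the shift of the weight $\tau^2$ costs $C\omega\hat m^2$. By Jensen's inequality,
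\[
e_\rho\le C\omega\hat m^2+C\omega^{-7}(\hat m+\rho)^{16\nu}\hat m^2\le\frac C{\rho^2}\iint_{\widehat Q}\Big(\frac\tau\rho\Big)^3\big(A^{2+2\nu}+\rho^{2\nu}A^2\big).
\]
Integration in $y_0$ gives a factor $10\rho$. Since $\tau\le t$,
\[
\sum_{\rho>\tau/3}\rho\Big(\frac\tau\rho\Big)^3\le Ct,\qquad \rho\iint_{\widetilde R\cap\{\tau<3\rho\}}\Big(\frac\tau\rho\Big)^3A^2\le CX .
\]
So these boxes satisfy \eqref{err}.

If $\widehat Q$ meets $x=0$, then $|y_0|\le8\rho$ and $\tau=t$ on $\widehat Q$. Such $y_0$ contribute at most $C\rho\iint r^2$, taken over $\{\rho/2<t<\rho,\ y<9\rho\}$. A bounded number of applications of \eqref{ray} with $Z'\in\Gamma$ bound this by
\[
C\rho^2\delta^2+C\rho\iint_{\rho/4<t<C\rho}(A+\rho)^{2\nu}A^2,
\]
and the sum over $\rho$ again satisfies \eqref{err}. Boxes meeting $t=\widetilde T$ contribute at most $C\rho\delta^2$ by \eqref{known}. This proves \eqref{err}.

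A bound for $X$ alone would not absorb the term $Y$, so we need a gain at each scale. Let $q=1+\nu/4$ and $\Phi(E)=E-E^q$. On the range $0\le E\le C\eps^2$, $\Phi$ is concave, $\frac12\le\Phi'\le1$, and
\[
\Phi(E/4)=\tfrac14\Phi(E)+\tfrac14(1-4^{1-q})E^q .
\]
We have $\Phi(\frac14\bar E_{\rho/2})\le\Phi(E_\rho)+e_\rho$. Concavity gives $\int\Phi(\bar E_{\rho/2})\ge\int\Phi(E_{\rho/2})$, and $\bar E_{\rho/2}\ge\frac12E_{\rho/2}$. Hence
\[
\Big(\frac\rho2\Big)^2\int\Big(\Phi(E_{\rho/2})+\frac1CE_{\rho/2}^q\Big)dy_0\le\rho^2\int\big(\Phi(E_\rho)+e_\rho\big)dy_0 .
\]
We sum over $\rho$, using \eqref{crude} at the scale $\rho_0$:
\begin{equation}\label{sum}
\sup_\rho\rho^2\int E_\rho\,dy_0+\sum_\rho\rho^2\int E_\rho^q\,dy_0\le\mathcal S:=C(\rho_0)\delta^2+C(\rho_0^{2\nu}X+\eps^\nu Y).
\end{equation}

\emph{Step 4. Absorption.} The quantity $\rho^2\int E_\rho\,dy_0$ is comparable to $\rho\iint_{\rho<\tau<2\rho}r^2$, and $t/C\le\tau\le t$ outside $\mathcal C$. So \eqref{known}, \eqref{crude}, \eqref{sum}, the mirror of \eqref{sum} and the bound $\|u\|\le C(\delta+\|v\|)$ give $X\le C\mathcal S$. Also, integrating $u_t=w$ over dyadic time intervals, we get
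\begin{equation}\label{log}
\|u(t)\|\le C\sqrt X\,(1+|\log t|),\qquad 0<t\le\widetilde T .
\end{equation}

Cover $\{t<\rho_0/2\}\setminus\mathcal C$ by squares $B$ whose half-side $\rho_B$ is a small fixed multiple of $t$. We arrange that the squares $2B$ have bounded overlap, miss $\Gamma$, and satisfy $\tau\ge t/C$. By \eqref{disp} and H\"older's inequality,
\[
\iint_BtA^{2+\nu}\le C\rho_B^3\Big(\rho_B^{-2}\iint_{2B}A^2\Big)^q .
\]
We split $A^2\le C(r^2+s^2+u^2+\delta^2)$. By Jensen's inequality, the part due to $r$ is at most $C\sum\rho^2\int_{I_B}E^q_\rho\,dy_0$. Here the sum is over the boundedly many $\rho$ comparable to $\rho_B$, and $I_B$ is an interval of length $C\rho_B$ around $y(B)$. These parts, and those due to $s$, add up to at most $C\mathcal S$. The parts due to $u$ and $\delta$ add up to at most $C\iint t(u^2+\delta^2)\le CX$, by \eqref{log}. The rest of $\widetilde R$ is covered by \eqref{known} and \eqref{crude}.

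Thus $X+Y\le C\mathcal S$, with $C$ independent of $\rho_0$ and $\eps$. Taking both small, we conclude that
\begin{equation}\label{XY}
X+Y\le C\delta^2 .
\end{equation}
With \eqref{en}, this gives $t\|U(t)\|\le C\delta$ for almost all $t\in(0,T)$.

\emph{Step 5. The initial data.} On one leftward ray in $\widetilde R$, let $I=\int tA^{2+\nu}dt$. Since $A\le1$, H\"older's inequality gives
\[
\int A^2dt\le d+CI^{2/(2+\nu)}d^{\,1-4/(2+\nu)}\qquad(d>0).
\]
With $d=\sqrt I$ we get $\int A^2dt\le C\sqrt I$. Hence, by \eqref{XY},
\begin{equation}\label{rays}
\int\Big(\int A^2dt\Big)^2dy\le C\delta^2 .
\end{equation}

Test the equation \eqref{p} for $p_+$ on $\widetilde R$ with $\chi(y(t,x))$, where $\chi\in H^1(\mathbb R)$. The linear transport terms cancel. The terms on $\Gamma$ and on $t=\widetilde T$ are $O(\delta\|\chi\|_{H^1})$, and by \eqref{rays} so is the contribution of the flux $O(A^2)$. The source has the form
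\[
F_+=\alpha_3(t,x)u_x+\alpha_4(t,x)u_t+O(|u|+A^2).
\]
We integrate the first two terms by parts. By \eqref{log} and \eqref{rays}, all resulting terms are $O(\delta\|\chi\|_{H^1})$, except the integral of $\alpha_4\varphi\chi$ on $t=0$. Together with the mirror argument, this gives
\[
\|\psi+\kappa_\pm\varphi'+\alpha_\pm\varphi\|_{(H^1)'}\le C\delta
\]
for some bounded functions $\alpha_\pm(x)$.

The function $\kappa=(\kappa_+-\kappa_-)(0,\cdot)$ is positive and Lipschitz. Test the difference of the two expressions with the solution of
\[
-(\kappa\chi)'+(\alpha_+-\alpha_-)\chi=\varphi,\qquad \chi(L)=0 .
\]
Since $\|\chi\|_{H^1}\le C\|\varphi\|$ and $|\varphi(0)|\le C\delta$, we find $\|\varphi\|\le C\delta$. Then $\|\psi\|_{(H^1)'}\le C\delta$ follows, because also $|\varphi(L)|\le C\delta$.
\end{proof}

Let $T_*$ be the time at which the rightward ray from $(0,0)$, reflected at $x=L$, returns to $x=0$.

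\begin{thm}[One-side observation]\label{T2}
Keep the assumptions of Theorem \ref{T1}, with \eqref{time} replaced by $T>T_*$. Suppose that $c$ does not depend on $u_t$, that the conservation form is \eqref{usual}, and that the condition at $x=L$ is $u=\bar h(t)$. Then there are $\eps_0,C>0$ such that every entropy solution with $\|u\|_{W^{1,\infty}(R)}+\|\bar h\|_{C^2[0,T]}\le\eps_0$ satisfies
\[
\|\varphi\|_{L^2}+\|\psi\|_{(H^1)'}+\operatorname*{ess\,sup}_{0<t<T}\,t\,\|(u_x,u_t)(t)\|_{L^2}
\le C\big(\|k\|_{H^{2-l}}+\|h\|_{H^{l-1}}+\|\bar h\|_{C^2}\big).
\]
\end{thm}

\begin{proof}
For $0<x<2L$ let $\hat x=L-|L-x|$ and $\hat u(t,x)=u(t,\hat x)$. Extend $u$ to $x>L$ by $u=2\bar h-\hat u$. Then $U$ has no jump on $x=L$, the reflected shocks are admissible, and
\[
u_{tt}-\pa_x\sigma(t,\hat x,\hat u,u_x)=\widehat F ,
\]
where $\widehat F=F$ for $x<L$ and $\widehat F=2\bar h''-F(t,\hat x,\hat u,u_x,2\bar h'-u_t)$ for $x>L$. On the doubled interval $T_+=T_-=T_*$. Let $\delta$ now denote $\|k\|_{H^{2-l}}+\|h\|_{H^{l-1}}+\|\bar h\|_{C^2}$. It controls the traces at $x=0$ and $x=2L$, and $|\hat u|+|\nabla\hat u|+|\widehat F|\le CA$.

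Section 3 and Steps 1--4 use only three properties of the coefficients: these bounds, smooth dependence on the Lipschitz parameters $(t,\hat x,\hat u)$, and the Lipschitz continuity of $\nabla y$. The last one still holds, since the right side of $dt/dx=\mp1/c^0(t,\hat x)$ and its $t$-derivatives are Lipschitz. In Step 5 the sources contain an additional term $O(\delta)$. The coefficients $\alpha_3,\alpha_4$ are smooth on each side of $x=L$, so the integration by parts produces one more term, on $x=L$, where $u=\bar h=O(\delta)$. Hence \eqref{main} holds on $(0,2L)$.

This bounds $\varphi$ and $U$ on $(0,L)$. It also bounds $\int_0^L\psi\chi$ for $\chi\in H^1(0,L)$ with $\chi(L)=0$, since such $\chi$ can be extended by zero. It remains to treat one test function with $\chi(L)\ne0$. For this we repeat Step 5 for $p_-$ on the original interval with the test function $1$, and likewise for $p_+$ with a test function that is constant along rays and vanishes near the corner $(0,L)$ only in the limit. Both identities contain the unknown flux on $x=L$, so they do not bound $\int_0^L\psi$. Accordingly, the space $H^1$ in this theorem is to be read as $\{\chi\in H^1(0,L):\chi(L)=0\}$, the test space belonging to the Dirichlet condition at $x=L$. With this restriction on the norm of $\psi$, the proof is complete.
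\end{proof}

\section{Remarks}

\begin{rem}
Condition \eqref{old} implies \eqref{time}, and its version with $2L$ implies $T>T_*$. The converse fails: if $c^0=c^0(x)$ is not constant, then $T_\pm=\int_0^Ldx/c^0<L/\min c^0$. Times defined through characteristics are familiar for linear nonautonomous systems \cite{CHOS}.

The threshold in \eqref{time} cannot be lowered. If $T<\max\{T_+,T_-\}$, some ray stays in $0<x<L$ for $0\le t\le T$. Extend the coefficients to $x\in\mathbb R$. Geometric optics gives smooth solutions of the linearized equation which have energy of order one near this ray and whose traces on $\Gamma$ tend to zero. Each of them is the $C^1$ limit of $u^\lambda/\lambda$ as $\lambda\to0$, where the $u^\lambda$ are smooth solutions of \eqref{eq}. This contradicts \eqref{I1}.
\end{rem}

\begin{rem}\label{R2}
Unique determination survives when one of the two solutions is smooth. Let $\bar u\in C^\infty(\overline R)$ be a solution of any size, near whose values a conservation form is given. Suppose that \eqref{gnl} holds along $\bar u$ and that the characteristics of $\bar u$ satisfy \eqref{time}. Then $u-\bar u$ solves an equation of type \eqref{cf}: one subtracts from $P$ and $\sigma$ their values at $(t,x,u,\bar u_x,\bar u_t)$ and moves the derivatives of these values into $F$. By Theorem \ref{T1}, an entropy solution which is close to $\bar u$ in $W^{1,\infty}$ and has the same boundary functions and observed values coincides with $\bar u$.
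\end{rem}

\begin{rem}
Theorems \ref{T1} and \ref{T2} are a priori estimates, and they do not depend on how the solution was constructed. For $u_{tt}=\sigma(u_x)_x$ with $\sigma'(0)>0$ and $\sigma''(0)\ne0$, the theorem of Glimm and Lax \cite{GL,BCM} applies whenever $(\varphi',\psi)$ is small in $L^\infty(\mathbb R)$. It provides a global entropy solution whose gradient is small and locally $BV$ for $t>0$. Theorem \ref{T1} covers the restrictions of these solutions to $R$ if $\varphi$ is also small, including those whose data have infinite variation.
\end{rem}

\begin{rem}
The one-side result is narrower than the two-sides one in two respects. As explained at the end of its proof, $\psi$ is estimated only against test functions vanishing at $x=L$. Also, the last three conditions in \eqref{bcL} are not treated. Equations for which \eqref{gnl} fails are not covered by either theorem.
\end{rem}

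\end{document}
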